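\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\me}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\MM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\Av}{Av}

\newtheoremstyle{caps}{}{}{\itshape}{}{\scshape}{.}{ }{}
\theoremstyle{caps}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Overlap distributions in short-ranged Gaussian spin glasses.\\
Removing the auxiliary interactions.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Ising spin glasses on $\ZZ^d$ with independent, centred,
short-ranged Gaussian couplings, the nearest-neighbour Edwards--Anderson
model included, in any dimension and at any positive temperature. In a cube
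of side $L$, add a generic convex mean-field interaction of strength
$\lambda$, and let $\lambda\to0$ with $\lambda^2L\to\infty$. We prove that
the overlaps converge in law, and that the overlaps in large windows agree
with the global ones. Every state so reached is a metastate of the
\emph{unperturbed} model whose pure states satisfy all the
Ghirlanda--Guerra identities, and hence form a possibly trivial Ruelle
cascade. Its overlap distribution is the unique solution of a variational
problem. For the Edwards--Anderson model it follows that either the link
overlap self-averages, or some metastate has infinitely many
ultrametrically organised pure states; we do not decide which. If all even
multi-spin couplings have positive variance, however small, we also prove
stochastic stability: the limit does not depend on the added interaction,
and is the law of the absolute overlap in the periodic metastate.
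\end{abstract}

\section{Introduction}

The subject of this paper is the distribution of overlaps in spin glasses on
a lattice of fixed dimension. In the Sherrington--Kirkpatrick (SK) model,
Parisi's theory arranges the pure states on a random tree, whose law is
determined by the distribution of a single overlap \cite{mpv}. How much of
this structure belongs also to the Edwards--Anderson (EA) model is a
long-standing question.

Let $\Lambda\subset\ZZ^d$ be a cube of side $L$, and write
$\sigma_X=\prod_{x\in X}\sigma_x$ for products of Ising spins. We absorb the
sign and the temperature in the couplings, so that the Boltzmann weight is
$e^{H_\Lambda}$, with
\begin{equation}\label{model}
H_\Lambda(\sigma)=\sum_{\emptyset\ne X\subset\Lambda}J_X\sigma_X\,,\qquad
\sum_{X\ni0}(1+\diam X)\,v_X<\infty\,.
\end{equation}
The $J_X$ are independent centred Gaussian variables, with standard
deviations $v_X=v_{X+x}\ge0$. These assumptions hold throughout. The EA
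model has $v_X=\beta$ on nearest-neighbour bonds and $v_X=0$ otherwise. A
centred Gaussian external field is allowed, a constant one is not.

Replicas $\sigma^1,\sigma^2,\dots$ are independent samples from the same
Gibbs measure. We write $\EE$ for the average over the disorder, and
$\me{\cdot}$ for the average over both disorder and replicas. Fix finite
nonempty sets $A_1,\dots,A_k\subset\ZZ^d$. The overlap in a cube $W$, large
enough to contain a translate of each of them, is the vector
$R^W_{ab}\in[-1,1]^k$ with components
\begin{equation}\label{overlap}
R^{W,j}_{ab}=\Av_{x:\,A_j+x\subset W}\ \sigma^a_{A_j+x}\,\sigma^b_{A_j+x}\,,
\end{equation}
where $\Av$ is the arithmetic mean. A single site gives the usual overlap,
and the $d$ bonds give the components of the link overlap.

An array $(q_{ab})$ of overlaps, with $q_{12}$ of law $P$, satisfies the
Ghirlanda--Guerra identities \cite{gg} if, for all $s\ge2$,
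\begin{equation}\label{GG}
\mathrm{Law}\bigl(q_{1,s+1}\,\big|\,(q_{ab})_{a<b\le s}\bigr)
=\frac1s\,P+\frac1s\sum_{b=2}^s\delta_{q_{1b}}\,.
\end{equation}
Panchenko proved that these identities force ultrametricity \cite{pan13}.
In Section 4 of \cite{gg}, Ghirlanda and Guerra proposed to obtain them in
short-ranged models by adding a weak mean-field interaction, taking the
thermodynamical limit, and then switching the interaction off. They noted
that this requires the model to be stable under the perturbation.

We take for the auxiliary interaction $\lambda Y_\Lambda$, where
$Y_\Lambda$ is centred Gaussian and independent of $J$, with
\begin{equation}\label{aux}
\EE\,Y_\Lambda(\sigma^1)Y_\Lambda(\sigma^2)=|\Lambda|\,\xi(R^\Lambda_{12})\,,
\qquad \xi(r)=\sum_{p\ne0}a_p\,r^p\,.
\end{equation}
Here $p$ runs over multi-indices. We always assume that $a_p\ge0$, that
$\sum_p|p|a_p<\infty$, and that $\xi$ is convex on $[-1,1]^k$. We call $\xi$
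\emph{strongly convex} if $\xi(r)-c|r|^2$ is convex for some $c>0$, and
\emph{generic} if in addition all $a_p$ are positive. For example,
$|r|^2+e^{r_1+\dots+r_k}-1$ is generic, while the SK interaction $r^2$ is
strongly convex but not generic. The interaction is removed along any
sequence such that
\begin{equation}\label{regime}
\lambda_n\to0\,,\qquad \lambda_n^2L_n\to\infty\,.
\end{equation}
By a diagonal argument, this covers the order of limits of \cite{gg}.

Three questions arise. The first is whether the overlap distribution has a
limit. The second is whether \eqref{GG} holds in the state that is left
behind. This is not automatic, because the identities concern the overlap in
the whole sample, while the limit state sees only windows much smaller than
the sample. If the sample broke up into domains whose size diverges as
$\lambda\to0$, the two overlaps would differ. Their agreement is a
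prediction of replica theory \cite{mprrz}. The third question is how the
limit is related to the model without perturbation. That the two overlap
distributions coincide, up to spin reversal, is the hypothesis of
\emph{stochastic stability}, on which Franz, M\'ezard, Parisi and Peliti
based their relation between statics and ageing \cite{fmpp}.

Several rigorous results are close to these questions. For the link overlap
of the EA model, Contucci and Giardin\`a proved the first moment of
\eqref{GG}, on average over the temperature \cite{cg}. Contucci, Mingione
and Starr obtained all the identities for the overlap in the whole sample,
after adding generic perturbations \cite{cms}. Infinite-volume states are
described by the metastates of Aizenman and Wehr and of Newman and Stein
\cite{aw,ns96,nrs}. Arguin and Damron \cite{ad} and Read \cite{read} proved
that metastates are invariant under a Gaussian reweighting of the pure
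states. This property is also called stochastic stability, but it does not
concern extensive perturbations. Read deduced ultrametricity when the
overlap takes finitely many values, and raised the general case as a
problem. The law of window overlaps has been identified in two mean-field
limits: the Kac limit, by Franz and Toninelli \cite{ft}, and the limit
$d\to\infty$, by Aronow, Lopatto, Marinari and Parisi \cite{almp}.

Here the dimension and the couplings stay fixed. For every model
\eqref{model} and every generic $\xi$, we answer the first two questions
affirmatively (Theorem \ref{main}). In particular, the nearest-neighbour EA
model has, at every positive temperature, a metastate whose pure states
satisfy \eqref{GG} in full. The limiting law maximises $\int\xi\,dP$ among
the overlap laws of a class of metastates that includes those given by the
usual boundary conditions (Theorem \ref{var}). So the construction cannot
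lose replica symmetry breaking that the link overlap shows in finite volume,
provided $\xi$ is suitably chosen (Corollary \ref{alt}). It also yields
Parisi's formula for the equilibrium susceptibility (Corollary \ref{susc}).
We settle the third question when $v_X>0$ for every set of even cardinality
(Theorem \ref{stab}). For the strictly nearest-neighbour model, the
variational principle is our only answer to it.

The main tool is the concavity of the quenched free energy in the variances
of the couplings. This was found recently by other authors; see
\cite[Remark 5.6]{chi}, \cite[Section 4]{almp}, and the related estimate in
\cite{bm}. What we add is its use to compare the response of a single cube
with the window overlaps of an arbitrary limit state. The comparison is in
the spirit of Griffiths' inequality between long-range order and spontaneous
magnetisation \cite{gri}.

Section 2 recalls the concavity and the consequences of \eqref{GG}. Section
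3 introduces the limit states. In Section 4 we remove the auxiliary
interaction, and in Section 5 we compare the result with the unperturbed
model. Section 6 lists what remains open.

\section{Consequences of gauge symmetry}

By a \emph{Gaussian hamiltonian} we mean a finite sum
$K(\sigma)=\sum_ic_ig_i\sigma_{X_i}$, with deterministic $c_i$ and
independent standard Gaussian $g_i$. We set
\[
\Var K=\sum_ic_i^2\,,\qquad \|K\|=\sum_i(1+|X_i|)\,c_i^2\,,\qquad
\Phi(K)=\EE\log\sum_\sigma e^{K(\sigma)}\,.
\]
Each monomial $(R^\Lambda_{12})^p$ is an average of products
$\sigma^1_X\sigma^2_X$ with $|X|\le|p|\max_j|A_j|$. Hence $Y_\Lambda$ is a
Gaussian hamiltonian, and $\|Y_\Lambda\|\le C|\Lambda|$. If $K$ and $Y$ are
independent, two applications of Jensen's inequality give
\begin{equation}\label{jensen}
0\le\Phi(K+Y)-\Phi(K)\le\tfrac12\Var Y\,.
\end{equation}

We now reproduce the concavity argument of \cite{chi,almp} in the form that
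we need. Consider the system $K+\lambda Y$, with $K$ and $Y$ independent
Gaussian hamiltonians. Collect all the Gaussian variables in a vector $g$,
write $Y(\sigma)=y(\sigma)\cdot g$, and put
$C_{ab}=y(\sigma^a)\cdot y(\sigma^b)$. Conditionally on
$\sigma^1,\dots,\sigma^s$, the density of $g$ is proportional to
\[
\exp\Bigl(-\tfrac12|g|^2+\sum_{a\le s}(K+\lambda Y)(\sigma^a)
-s\log Z(g)\Bigr)\,,
\]
where $Z$ is the partition function. The middle term is linear in $g$, and
$\log Z$ is convex. The Brascamp--Lieb inequality \cite[Theorem 4.1]{bl}
therefore bounds the conditional variance of $u\cdot g$ by $|u|^2$, for every
vector $u$.

The conditional means are fixed by symmetry. For a spin configuration
$\tau$, the transformation $g_i\to\tau_{X_i}g_i$,
$\sigma^a\to\tau\sigma^a$ preserves the joint law of disorder and replicas,
and leaves each $Y(\sigma^a)$ unchanged. So the mean of $Y(\sigma^1)$ given
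$\sigma^1$ is constant. Its mean given $\sigma^1$ and $\sigma^2$ depends only
on the product $\sigma^1\sigma^2$, and thus equals that of $Y(\sigma^2)$. We
obtain
\begin{equation}\label{BL}
\me{Y^2}-\me{Y}^2\le\Var Y\,,\qquad
\me{(Y(\sigma^1)-Y(\sigma^2))^2}\le2\me{C_{11}-C_{12}}\,.
\end{equation}

\begin{lemma}[\cite{chi,almp}]\label{concave}
For independent Gaussian hamiltonians $K$ and $Y$, the function
$F(t)=\Phi(K+\sqrt t\,Y)$ is concave on $[0,\infty)$, and
$F'(t)=\frac12\me{C_{11}-C_{12}}$.
\end{lemma}

\begin{proof}
Let $\phi(\lambda)=F(\lambda^2)$. Integration by parts gives
$\phi'=\lambda\me{C_{11}-C_{12}}$, while
$\phi''=\frac12\me{(Y(\sigma^1)-Y(\sigma^2))^2}$. By \eqref{BL},
$\phi''\le\phi'/\lambda$, which is the same as $F''\le0$.
\end{proof}

The first bound in \eqref{BL} supplies the self-averaging used in
\cite{gg}, at every value of the parameters. Write
$Y_\Lambda=\sqrt{a_p}\,Y^{(p)}+Y'$ with independent terms, where $Y^{(p)}$
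has covariance $|\Lambda|(R^\Lambda_{12})^p$. In the system
$K+\lambda Y_\Lambda$, let $f$ be a function of $s$ replicas with
$|f|\le1$. By the Schwarz inequality,
$|\me{fY^{(p)}(\sigma^1)}-\me f\me{Y^{(p)}}|\le|\Lambda|^{1/2}$. Integrating
by parts, we find for $a_p>0$, with $R=R^\Lambda$,
\begin{equation}\label{GGerr}
\Bigl|\,s\me{fR_{1,s+1}^p}-\me f\me{R_{12}^p}-\sum_{b=2}^s\me{fR_{1b}^p}\Bigr|
\le\frac1{\lambda\sqrt{a_p|\Lambda|}}\,.
\end{equation}

We call \emph{cascade} an array $(q_{ab})$ with values in $[-1,1]^k$ that
satisfies \eqref{GG}, whose law is invariant under permutations of the
replicas, and whose components are symmetric nonnegative definite arrays
with unit diagonal. It is enough to test \eqref{GG} on polynomials, so weak
limits of cascades are cascades. For $k=1$ the following facts are known
\cite{pan13}, \cite[Chapter 2]{panbook}. Almost surely $q_{12}\ge0$ and
$q_{23}\ge\min(q_{12},q_{13})$. The law of the array is determined by $P$.
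It is the overlap law of a Ruelle probability cascade when $P$ has finite
support, and a weak limit of such laws in general.

For $k>1$, Panchenko's synchronisation argument \cite{pan15} reduces the
matter to $k=1$, and we recall it. Every convex combination of the
components is a cascade. Suppose that the support of $P$ contains $r$ and
$r'$ with $r_i<r'_i$ and $r_j>r'_j$. By \eqref{GG}, with positive
probability $q_{12}$ is close to $r$ and $q_{13}$ is close to $r'$.
Ultrametricity then gives $q^i_{23}=q^i_{12}$ and $q^j_{23}=q^j_{13}$, which
violates the ultrametricity of $q^i+q^j$. The support is therefore totally
ordered, and each component is a nondecreasing function of the sum of the
components. Once more, $P$ is carried by $[0,1]^k$ and determines the law of
the array.

\section{Limit states and their overlaps}

A \emph{regular sequence} is a sequence of systems $H_{\Lambda_n}+B_n$ in
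cubes with $L_n\to\infty$, where $B_n$ is a Gaussian hamiltonian in
$\Lambda_n$, independent of $J$, with $\|B_n\|=o(|\Lambda_n|)$. We denote its
averages by $\me{\cdot}_n$. A \emph{boundary condition} is a family of such
terms $B_\Lambda$ with $\|B_\Lambda\|\le CL^{d-1}$. By \eqref{model}, this
includes free, periodic, antiperiodic and deterministic fixed boundary
conditions. The systems
\begin{equation}\label{perturbed}
H_{\Lambda_n}+B_{\Lambda_n}+\lambda_nY_{\Lambda_n}
\end{equation}
form a regular sequence whenever $\lambda_n\to0$.

Given a regular sequence, extend its Gibbs measures by $+1$ outside
$\Lambda_n$, and move the origin to a uniformly chosen site of $\Lambda_n$.
The joint laws of the couplings $J$ and the Gibbs measure $\Gamma$ are tight
in the product topology. Let $\MM$ be the set of all their limit points
$\kappa$, for all regular sequences. It is compact, by tightness and a
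diagonal argument.

Each $\kappa\in\MM$ is a translation-covariant metastate of the unperturbed
model \eqref{model}, in the sense of \cite{aw,nrs}. This means three things.

First, $\kappa$ is translation invariant. This follows from the random
choice of origin.

Second, $\kappa$ is covariant in the couplings. Given a finite family
$\mathcal E$ of sets, let $\Gamma^0$ be the probability measure proportional
to $\exp(-\sum_{X\in\mathcal E}J_X\sigma_X)\,\Gamma$. Then
$(J_X)_{X\in\mathcal E}$ is independent of $\Gamma^0$ and the other couplings
taken together. This is true in finite volume, and $\Gamma^0$ is a
continuous function of $(J,\Gamma)$.

Third, $\Gamma$ is almost surely a Gibbs state for $J$. To see this, let
$\epsilon_x$ be the variance of the terms of $B_n$ that contain the site
$x$. Deleting these terms changes the Gibbs measure by at most
$2\,\EE|e^{\sqrt{\epsilon_x}z}-1|$ in mean total variation, with $z$
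standard Gaussian. The new measure satisfies the single-site DLR equation of
$H_{\Lambda_n}$ at $x$. Now $\Av_x\epsilon_x\le\|B_n\|/|\Lambda_n|\to0$, and
$\EE\sum_{X\ni0}|J_X|<\infty$. So the single-site equations pass to the
limit, and they imply all the others \cite[Theorem 1.33]{geo}.

Let $\me{\cdot}_\kappa$ be the average over $\kappa$ and over replicas drawn
from $\Gamma$, and let $W_\ell=\{1,\dots,\ell\}^d$. By the ergodic theorem,
\[
q_{ab}=\lim_{\ell\to\infty}R^{W_\ell}_{ab}
\]
exists almost surely, and is the conditional expectation of
$R^{W_\ell}_{ab}$ given the translation-invariant events. Being a tail
variable, it depends only on the pure states from which the two replicas are
drawn. We call $\kappa$ a \emph{cascade state} if $(q_{ab})$ is a cascade.

From now on we omit the indices $12$. Let $c\ge0$ be such that
$\xi(r)-c|r|^2$ is convex. Jensen's inequality gives
\begin{equation}\label{J1}
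\me{\xi(q)}_\kappa+c\,\me{|R^{W_\ell}-q|^2}_\kappa
\le\me{\xi(R^{W_\ell})}_\kappa\,.
\end{equation}
Thus the two quantities
\[
M(\xi)=\sup_{\kappa\in\MM}\me{\xi(q)}_\kappa\,,\qquad
M_\ell(\xi)=\sup_{\kappa\in\MM}\me{\xi(R^{W_\ell})}_\kappa
\]
satisfy $M(\xi)\le M_\ell(\xi)$. A state at which the first supremum is
attained will be called a \emph{maximiser} for $\xi$.

In finite volume, $R^{\Lambda_n}=\Av_xR^{W_\ell+x}+O(\ell/L_n)$, where $x$
runs over the translations with $W_\ell+x\subset\Lambda_n$. Put
\[
D_{n,\ell}=\Av_x\,\me{|R^{W_\ell+x}-R^{\Lambda_n}|^2}_n\,.
\]
Since $\xi$ is Lipschitz, Jensen's inequality shows that, along a regular
sequence converging to $\kappa$,
\begin{equation}\label{J2}
\limsup_n\bigl(\me{\xi(R^{\Lambda_n})}_n+c\,D_{n,\ell}\bigr)
\le\me{\xi(R^{W_\ell})}_\kappa\,.
\end{equation}
Letting $\ell\to\infty$, and passing to subsequences, we get for every
regular sequence
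\begin{equation}\label{upper}
\limsup_n\me{\xi(R^{\Lambda_n})}_n\le M(\xi)\,.
\end{equation}
So the global overlap is never more spread out than the window overlaps. We
shall see that the auxiliary interaction forces equality.

\section{Auxiliary interactions and the limiting overlap distribution}

Fix a boundary condition and write $t=\lambda^2$. We measure the response of
the free energy by the number $S_L(t)$ defined by
\begin{equation}\label{S}
\Phi(H_\Lambda+B_\Lambda+\sqrt t\,Y_\Lambda)-\Phi(H_\Lambda+B_\Lambda)
=\frac t2\,|\Lambda|\,\bigl(\xi(\one)-S_L(t)\bigr)\,,
\end{equation}
where $\one=(1,\dots,1)$. Let $S^0_L(t)$ be its value for free boundary
conditions. By \eqref{jensen}, $|S_L(t)-S^0_L(t)|\le C/(tL)$. Here and below
$C$ depends only on the model and the boundary condition.

We bound the response in two ways. By Lemma \ref{concave}, the left side of
\eqref{S} is at least $t$ times its derivative at $t$. This says that
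\begin{equation}\label{A}
S_L(t)\le\me{\xi(R^\Lambda)}\,,
\end{equation}
the average being taken in the perturbed system.

For the second bound we use the tangent at $t=0$, and we apply it to a much
larger system. Let $\kappa\in\MM$ be the limit of a regular sequence
$H_{\Lambda_n}+B_n$. Fix $\ell$ and $t>0$. Choose one of the $\ell^d$
periodic tilings of $\ZZ^d$ by translates of $W_\ell$, and let $\mathcal T_n$
be the set of tiles contained in $\Lambda_n$. Give each tile $T$ its own
independent interaction $Y_T$, and set
\[
F_n(t)=\Phi\Bigl(H_{\Lambda_n}+B_n+\sqrt t\sum_{T\in\mathcal T_n}Y_T\Bigr)\,.
\]
If we delete $B_n$ and all the couplings that are not inside a tile, the
tiles become independent. By \eqref{model}, the deleted variance is
$V_n\le C|\Lambda_n|/\ell+o(|\Lambda_n|)$. Using \eqref{jensen}, and then
Lemma \ref{concave}, we find
\begin{align*}
\frac t2\,\ell^d\,|\mathcal T_n|\,\bigl(\xi(\one)-S^0_\ell(t)\bigr)
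&\le F_n(t)-F_n(0)+\frac{V_n}2\\
&\le\frac t2\,\ell^d\sum_{T\in\mathcal T_n}
\bigl(\xi(\one)-\me{\xi(R^T)}_n\bigr)+\frac{V_n}2\,.
\end{align*}
The averages in the last line are those of the given sequence, without the
$Y_T$. We average over the tilings, divide by $t|\Lambda_n|/2$, and let
$n\to\infty$. The result is
\begin{equation}\label{B}
\me{\xi(R^{W_\ell})}_\kappa\le S^0_\ell(t)+\frac C{t\ell}
\qquad\text{for all }\kappa\in\MM\,.
\end{equation}

Now take $\ell=L$ and combine \eqref{A} with \eqref{B}:
\begin{equation}\label{chain}
M(\xi)\le M_L(\xi)\le S_L(t)+\frac C{tL}
\le\me{\xi(R^\Lambda)}+\frac C{tL}\,.
\end{equation}
Under \eqref{regime} the error term vanishes. Moreover, the perturbed
systems \eqref{perturbed} are themselves a regular sequence, so that
\eqref{upper} applies to the right side. All the terms in \eqref{chain} must
therefore have the same limit.

\begin{lemma}\label{squeeze}
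For the systems \eqref{perturbed}, under \eqref{regime}, both
$S_{L_n}(\lambda_n^2)$ and $\me{\xi(R^{\Lambda_n})}_n$ tend to $M(\xi)$, and
every limit state $\kappa$ is a maximiser. If $\xi$ is strongly convex, then
\begin{equation}\label{local}
\lim_{\ell\to\infty}\limsup_{n\to\infty}D_{n,\ell}=0\,,
\end{equation}
and along a subsequence converging to $\kappa$ the array
$(R^{\Lambda_n}_{ab})$ converges in law to the array $(q_{ab})$ of $\kappa$.
\end{lemma}

\begin{proof}
The two limits have just been obtained. Letting $\ell\to\infty$ in
\eqref{J2} then gives $M(\xi)\le\me{\xi(q)}_\kappa$. The choice
$t=L^{-1/2}$ in \eqref{chain} shows that $M_L(\xi)\to M(\xi)$. By
\eqref{J2}, applied along subsequences,
\[
c\,\limsup_nD_{n,\ell}\le M_\ell(\xi)-M(\xi)\,,
\]
which proves \eqref{local}. For fixed $\ell$ and uniformly random $x$, the
array $(R^{W_\ell+x}_{ab})$ converges in law to $(R^{W_\ell}_{ab})$ under
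$\kappa$. The latter tends to $(q_{ab})$ as $\ell\to\infty$, and
\eqref{local} allows us to exchange the two limits.
\end{proof}

It remains to show that the maximisers agree with one another. Let $\xi$ be
generic, fix $p$, and put $u_0=\sqrt{a_p}$. For $u$ near $u_0$, the function
$\xi_u(r)=\xi(r)+(u^2-a_p)r^p$ is still convex, and corresponds to the
interaction $uY^{(p)}+Y'$. The left side of \eqref{S} is convex in $u$. By
Lemma \ref{squeeze}, so is
\[
G(u)=\xi_u(\one)-M(\xi_u)\,.
\]
On the other hand, any maximiser $\kappa$ for $\xi$ is a competitor for
$\xi_u$, so that
\[
G(u)\le G(u_0)+(u^2-u_0^2)\bigl(1-\me{q^p}_\kappa\bigr)\,.
\]
A convex function that is touched from above by a smooth one is
differentiable at the point of contact, with the same derivative. (This
device is familiar from the Parisi formula \cite{tal06}.) Hence
\begin{equation}\label{moments}
\me{q^p}_\kappa=1-\frac{G'(u_0)}{2u_0}\,.
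\end{equation}
All the moments of $q$ are thus the same in every maximiser. We denote the
common law of $q$ by $P_\xi$. Our main result follows.

\begin{theorem}\label{main}
Consider any model \eqref{model}, any boundary condition and any generic
$\xi$. Let $\lambda_n\to0$ and $\lambda_n^2L_n\to\infty$. Then the systems
\eqref{perturbed} have the following properties.
\begin{enumerate}
\item[(i)] The array of global overlaps converges in law to the cascade with
overlap distribution $P_\xi$. The limit depends neither on the boundary
condition nor on the sequence $(\lambda_n,L_n)$.
\item[(ii)] The overlaps in large windows agree with the global ones, in the
sense of \eqref{local}.
\item[(iii)] Every limit state is a translation-covariant metastate of the
unperturbed model, and the overlaps of its pure states form this same
cascade. In particular they satisfy \eqref{GG}, they are nonnegative and
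ultrametric, and their $k$ components are nondecreasing functions of one
variable.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is in Lemma \ref{squeeze}. Take a subsequence converging to some
$\kappa\in\MM$. By the same lemma, the global overlaps converge in law to the
array $(q_{ab})$ of $\kappa$. The right side of \eqref{GGerr} tends to zero
for every $p$, so this array is a cascade. Since $\kappa$ is a maximiser, its
overlap distribution is $P_\xi$, which determines the law of the array. This
proves (iii). Every subsequence has a further subsequence of this kind, and
(i) follows.
\end{proof}

The variational principle extends to interactions that are not generic,
such as a random field or an SK term alone.

\begin{theorem}\label{var}
For any model \eqref{model} and any convex $\xi$ as in \eqref{aux}, the
response $S_{L_n}(\lambda_n^2)$ tends under \eqref{regime} to
\[
M(\xi)=\max_{\kappa\in\MM}\,\me{\xi(q)}_\kappa\,,
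\]
and the maximum is attained at a cascade state. If $\xi$ is generic, every
maximiser has overlap distribution $P_\xi$.
\end{theorem}

\begin{proof}
Only the existence of a cascade maximiser is left to prove. Fix a generic
$\eta$, with convexity constant $c>0$. For $\epsilon>0$, Theorem \ref{main}
provides a cascade state $\kappa_\epsilon$ that is a maximiser for
$\xi+\epsilon\eta$. By compactness, $\kappa_\epsilon\to\kappa\in\MM$ along a
sequence $\epsilon\to0$. We have
$\me{\xi(q)}_{\kappa_\epsilon}\ge M(\xi)-2\epsilon\eta(\one)$. Together with
\eqref{J1}, this gives $\me{\xi(R^{W_\ell})}_\kappa\ge M(\xi)$ for every
$\ell$. So $\kappa$ is a maximiser for $\xi$.

Since $\kappa$ is optimal for $\xi$ and $\kappa_\epsilon$ is optimal for
$\xi+\epsilon\eta$, we must have
$\me{\eta(q)}_{\kappa_\epsilon}\ge\me{\eta(q)}_\kappa$. Applying \eqref{J1}
to $\eta$, we obtain
\[
c\,\limsup_{\epsilon\to0}\me{|R^{W_\ell}-q|^2}_{\kappa_\epsilon}
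\le\me{\eta(R^{W_\ell})}_\kappa-\me{\eta(q)}_\kappa\,,
\]
and the right side vanishes as $\ell\to\infty$. As in Lemma \ref{squeeze},
the array $(q_{ab})$ of $\kappa_\epsilon$ then converges in law to that of
$\kappa$, which is therefore a cascade.
\end{proof}

\section{Comparison with the unperturbed model}

Some correlations are the same in all the states of $\MM$. Suppose that
$v_X>0$. In a regular sequence converging to $\kappa$, replace the standard
deviation of all the translates of $J_X$ by $u>0$, and let $\psi_n(u)$ be
$|\Lambda_n|^{-1}\Phi$ for the resulting system. By \eqref{jensen} and the
tiling of Section 4, $\psi_n(u)$ is within $C/\ell+o(1)$ of the
corresponding value for the free cube $W_\ell$. It therefore has a limit
$\psi(u)$ that does not depend on the sequence.

The function $\psi$ is convex in $u$ and, by Lemma \ref{concave}, concave in
$u^2$. Hence it is differentiable, and $\psi_n'\to\psi'$. Integration by
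parts gives
\begin{equation}\label{universal}
\me{\sigma^1_X\sigma^2_X}_\kappa=1-\frac{\psi'(v_X)}{v_X}
\qquad\text{for all }\kappa\in\MM\,.
\end{equation}
If enough couplings are present, this determines the overlap distribution,
and we obtain the stability postulated in \cite{gg,fmpp}. Absolute values of
vectors are taken componentwise in the next statement.

\begin{theorem}\label{stab}
In the model \eqref{model}, assume that $v_X>0$ for every nonempty $X$ of
even cardinality. Then the law $P$ of $|q|$ is the same in all
$\kappa\in\MM$, and in particular in the periodic metastates of the
unperturbed model. For every generic $\xi$ we have $P_\xi=P$. For every
strongly convex $\xi$, the SK interaction included, the law of
$|R^{\Lambda_n}|$ in the systems \eqref{perturbed} converges to $P$ under
\eqref{regime}.
\end{theorem}

\begin{proof}
If all the entries of $p$ are even, then $(R^{W_\ell})^p$ is an average of
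products $\sigma^1_X\sigma^2_X$ with $|X|$ even. By \eqref{universal}, the
moment $\me{q^p}_\kappa$ does not depend on $\kappa$. These moments determine
the law of $|q|$. The law $P_\xi$ is that of $q$ in a state of $\MM$, and it
is carried by $[0,1]^k$, so $P_\xi=P$. The last assertion follows from Lemma
\ref{squeeze}.
\end{proof}

The added variances may be as small, and decay as fast, as one wishes. We
now return to the nearest-neighbour EA model. Let the sets $A_j$ be one site
and the $d$ bonds, and let $Q$ be the link overlap, that is, the mean of the
$d$ bond components of $q$. Its versions in a cube are denoted by $Q^W$. By
\eqref{universal}, $\bar Q=\me Q_\kappa$ does not depend on $\kappa$.

\begin{corollary}\label{alt}
For the nearest-neighbour Gaussian EA model, in any dimension and at any
positive temperature, exactly one of the following holds.
\begin{enumerate}
\item[(a)] For every boundary condition,
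$\me{(Q^\Lambda-\bar Q)^2}\to0$ in the unperturbed model. Also $Q=\bar Q$
almost surely in every $\kappa\in\MM$, and every $P_\xi$ is a point mass.
\item[(b)] There is a cascade state in which $Q$ is not constant. Its Gibbs
states almost surely contain infinitely many pure states. Whenever
$m=\mathrm{Prob}(Q<r)$ lies in $(0,1)$, the relation $Q\ge r$ divides the
pure states into clusters whose weights have the Poisson--Dirichlet law with
parameters $(m,0)$.
\end{enumerate}
Moreover, if $Q$ is constant in a cascade state, then so is the site
overlap.
\end{corollary}

\begin{proof}
Apply Theorem \ref{var} to $\xi=Q^2$. Suppose first that
$M(\xi)>\bar Q^2$. Then $Q$ is not constant in a cascade maximiser. By
ultrametricity, $Q_{ab}\ge r$ is an equivalence relation on the replicas. By
\eqref{GG}, replica $s+1$ joins a given class of size $s'$ with conditional
probability $(s'-m)/s$. This is the Chinese restaurant process with
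parameters $(m,0)$. It has infinitely many classes, all infinite, with the
stated frequencies \cite[Chapter 3]{pit}. Two replicas in the same pure state
have the same overlap with every other replica, and so lie in the same
class. This proves (b).

If instead $M(\xi)=\bar Q^2$, then $Q=\bar Q$ in every $\kappa\in\MM$. The
statement in finite volume follows from \eqref{upper}, because
$\me{Q^\Lambda}\to\bar Q$. It remains to prove that, in a cascade state with
constant $Q$, every component of $q$ is constant. We use coupling
covariance, much as in \cite{ns01,read}.

Let $f(\sigma^1,\sigma^2)=\limsup_\ell(R^{W_\ell,j}_{12})^2$, and let
$\tilde f_{12}$ be $f$ minus its $\Gamma$-average over $\sigma^2$. For a bond
$e$, let $c_e$ be the $\Gamma$-average of $\tilde f_{12}\,\sigma^2_e$ over
$\sigma^2$. By translation invariance, the mean of $\me{c_e^2}_\kappa$ over
the $d$ directions is
\[
\me{\tilde f_{12}\tilde f_{13}\,Q^{W_\ell}_{23}}_\kappa
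\ \longrightarrow\ \bar Q\,\me{\tilde f_{12}\tilde f_{13}}_\kappa=0\,.
\]
So $c_e=0$ almost surely.

Take a finite set $\mathcal E$ of bonds. For $w\in\mathbb R^{\mathcal E}$,
let $\Gamma^w$ be the probability measure proportional to
$\exp(\sum_{e\in\mathcal E}w_e\sigma_e)\,\Gamma^0$, with $\Gamma^0$ as in
Section 3. These measures all have the same null sets. The $c_e$ are the
partial derivatives of the smooth function
$w\mapsto\Gamma^w(f(\sigma^1,\cdot))$ at $w=(J_e)_{e\in\mathcal E}$. This
point is independent of $\Gamma^0$ and has a positive density, so the
function is almost surely constant. Consequently $\tilde f_{12}$ is
orthogonal under $\Gamma$ to $\exp(\sum_ew_e\sigma^2_e)$ for all $w$, and
hence to $\prod_{e\in\mathcal E}\sigma^2_e$. Every even product of spins has
this form, and $\tilde f_{12}$ is even in $\sigma^2$. Therefore
$\tilde f_{12}=0$.

Since the overlaps are nonnegative, we conclude that $q^j_{12}=q^j_{13}$
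almost surely. By \eqref{GG} with $s=2$, the law of $q^j$ is a point mass.
\end{proof}

The last statement of the corollary excludes, for the limits of Theorem
\ref{main} with these overlaps, the scenario of \cite{km,py}, in which the
link overlap is trivial and the site overlap is not.

Finally, we consider the response to a constant field. Let $\pi(h)$ be the
limiting free energy per site of $H_\Lambda+h\sum_x\sigma_x$, and let
$\mu(h)$ be the magnetisation, that is, either one-sided derivative of
$\pi$. In our units the Curie susceptibility equals $1$. Here $q$ is the
site overlap.

\begin{corollary}\label{susc}
For any model \eqref{model}, the susceptibility
$\chi=\lim_{h\to0}\mu(h)/h$ exists. There is a cascade state whose site
overlap distribution $P$ satisfies Parisi's formula
\[
\chi=1-\int q\,P(dq)\,.
\]
Moreover, with $M_2=\max_{\kappa\in\MM}\me{q^2}_\kappa$, we have
$M_2\le1-\chi\le\sqrt{M_2}$. Thus the Curie law fails if and only if some
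state of $\MM$ has spin glass long-range order.
\end{corollary}

\begin{proof}
A gauge transformation replaces the field $h$ by independent symmetric
fields $\pm h$, without changing the free energy. Replace these, one at a
time, by centred Gaussian fields of variance $h^2$. The first three moments
agree, and the fourth derivative of $\log Z$ in one field is bounded. The
total error is therefore $O(h^4)$ per site. Theorem \ref{var} with
$\xi(r)=r$ now gives
\[
\pi(h)-\pi(0)=\tfrac12h^2\bigl(1-M(\xi)\bigr)+o(h^2)\,.
\]
By convexity of $\pi$, $\mu(h)/h\to1-M(\xi)$, and $M(\xi)$ is attained at a
cascade state. The upper bound on $1-\chi$ is the Schwarz inequality. For
the lower bound, take a cascade maximiser for $r^2$. In that state
$0\le q\le1$, so $\me q\ge\me{q^2}=M_2$.
\end{proof}

\section{Concluding remarks and outlook}

For centred Gaussian couplings and a generic convex auxiliary interaction,
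the procedure of Ghirlanda and Guerra thus works without any assumption of
stability. The interaction selects, among the states of $\MM$, those that
maximise $\me{\xi(q)}$, much as a small field selects the plus state of a
ferromagnet. Maximality leaves no room for the sample to break up into
domains. This is why the identities survive in infinite volume.

Two questions of stability remain for the strictly nearest-neighbour model.
We have not shown that $P_\xi$ is independent of $\xi$, nor that the periodic
metastate is itself a cascade state. Nor do we identify, in any model, the
law of the global overlap at $\lambda=0$, beyond the bound \eqref{upper} and
case (a) of Corollary \ref{alt}. Our use of Lemma \ref{concave} also leaves
out $\pm J$ couplings, and a constant field of fixed strength.

Lastly, a cascade may be trivial, as it is at high temperature. Corollary
\ref{alt} shows that any persistent fluctuation of the link overlap in the
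EA model produces a metastate with the full Parisi organisation. Whether
such fluctuations occur in some finite dimension is not decided here.

\end{document}
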